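# Approximation Algorithms and Hardness for the Lower-Bounded Matroid Median

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a lower-bounded median problem, every facility has its own minimum number of clients, which it must receive if it is opened. The standard bi-criteria method meets an $\alpha$ fraction of every lower bound and loses a factor of order $1/(1-\alpha)$ in the cost. We ask whether a constraint on the set of open facilities can make this loss unavoidable.

We show that a matroid constraint can. Unless P = NP, the best polynomial-time ratio for the metric lower-bounded matroid median is $\Theta(1/(1-\alpha))$ as $\alpha\to1$. The hardness holds for partition matroids on the real line. We then show that the loss disappears if the matroid is relaxed by a constant factor. By opening a union of 157 independent sets, our algorithm meets every lower bound exactly at $O(1)$ times the optimal cost, even with opening costs and penalties. As a consequence, the prize-collecting lower-bounded $k$-median has a constant-factor approximation that violates no constraint.

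**Keywords:** Matroid median · Lower bounds · Approximation algorithm · Bi-criteria · Hardness of approximation

## 1 Introduction

The uncapacitated facility location problem asks for a set of facilities that minimizes the opening costs plus the costs of connecting the clients. When the connection costs form a metric, as they do throughout this paper, it has constant-factor approximation algorithms [16].

The lower-bounded facility location problem adds the requirement that an open facility $i$ serve at least $L_i$ clients. Guha et al. [6] and Karger and Minkoff [9] gave bi-criteria algorithms, which meet only a fraction of each lower bound. For uniform lower bounds, Svitkina [17] found a true constant-factor approximation, and Ahmadian and Swamy [1] reduced the ratio to 82.6. Li [13] obtained a ratio of 4000 for general lower bounds.

One may also restrict which sets of facilities can be opened. The $k$-median allows at most $k$ facilities and is hard to approximate better than $1+2/e$ [8]. The matroid median [10] allows the independent sets of a matroid, and so captures quotas on several types of facility. It also has constant-factor approximations [10, 11, 18].

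Han et al. [7] combined general lower bounds with a cardinality constraint, a knapsack constraint, opening costs and penalties, in four separate problems. Their algorithms give every open facility at least $\alpha L_i$ clients, and all four ratios grow like $1/(1-\alpha)$. For the lower-bounded $k$-median this growth can be avoided, since Arutyunova and Schmidt [3] derived a true constant-factor approximation from [13]. This suggests that the growth may be only a weakness of the method. To our knowledge, no super-constant hardness was known for any of these problems, or for their matroid version.

In this paper we study the lower-bounded matroid median (LB matroid median), with general lower bounds, opening costs and penalties. Our results are as follows.

- **The growth is necessary.** The known method gives a ratio of $O(1/(1-\alpha))$ (Theorem 1). We prove a matching NP-hardness of $\Omega(1/(1-\alpha))$. At $\alpha=1$ the hardness is $n^{1-\delta}$ for every fixed $\delta>0$, where $n$ is the number of clients (Theorem 2).
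- **A constant relaxation of the matroid removes it.** With a union of 157 independent sets, all lower bounds can be met exactly at a constant times the optimal cost (Theorem 4).
- **Penalties do not cause it.** The prize-collecting lower-bounded $k$-median has a true constant-factor approximation (Theorem 5). The only earlier guarantee that we know for this problem is the bi-criteria ratio $2(2+\sqrt3+\epsilon)/(1-\alpha)$ of [7].

The proof of Theorem 4 adapts Li's reduction [13] from lower bounds to capacities, so that it accommodates a matroid and penalties. The main work is to solve the resulting capacitated problem (Theorem 3). Known roundings for hard capacities control a single total, namely the opening cost [2] or the number of facilities [4], whereas we must control all rank constraints at once. We start from a form of the flow relaxation of An, Singh and Svensson [2], and we use the filtering and clustering of [16]. The new step lets each fractional facility be used once at every scale of capacity. Requests at small scales are then absorbed by requests at large scales, and what remains is a matroid intersection problem.

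Section 2 determines the trade-off between $\alpha$ and the cost. Section 3 gives the algorithms that meet the lower bounds exactly. Section 4 compares the guarantees.

## 2 The Lower-Bounded Matroid Median Problem

Subsection 2.1 defines the problem and states the results that we cite. Subsections 2.2 and 2.3 prove the upper and the lower bound.

### 2.1 Preliminaries for the LB Matroid Median

An instance consists of facilities $\mathcal F$, a set $\mathcal D$ of $n$ clients, a metric $c$ on $\mathcal F\cup\mathcal D$, and a matroid on $\mathcal F$ given by an independence oracle. Facility $i$ has an opening cost $f_i\ge0$ and an integer lower bound $L_i\ge0$. Client $j$ has a penalty $p_j\in[0,\infty]$.

A solution opens a set $S$, and either connects each client to a member of $S$ or penalizes it. Its cost is the sum of the opening, connection and penalty costs. It is an *$\alpha$-solution* if every $i\in S$ receives at least $\alpha L_i$ clients. Let $OPT$ be the least cost of a 1-solution with independent $S$. We assume that $OPT$ is finite, and we delete all facilities with $L_i>n$.

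A set is *$t$-independent* if it is a union of $t$ independent sets. We write $c(j,S)$ for the distance from $j$ to $S$, with $c(j,\emptyset)=\infty$. Let $\mathcal D_i$ be a set of $L_i$ clients nearest to $i$, and let $a_i=\sum_{j\in\mathcal D_i}c_{ij}$.

**Fact 1 (Swamy [18]).** The minimum of $\sum_{i\in S}f_i+\sum_j\min\{p_j,c(j,S)\}$ over independent sets $S$ can be approximated within a factor of 24 in polynomial time.

In applying Fact 1, an infinite penalty is replaced by a sufficiently large number.

**Fact 2 (Petrank [14]).** There is a constant $\gamma_0\in(0,1)$ with the following property. Given triples $T\subseteq X\times Y\times Z$ with $|X|=|Y|=|Z|=m$, it is NP-hard to distinguish whether $T$ contains $m$ disjoint triples or at most $(1-\gamma_0)m$ disjoint triples.

**Fact 3 (see [15]).** The polytope $\{y\ge0: y(X)\le\mathrm{rk}(X)\text{ for all }X\}$ of a matroid can be separated in polynomial time. The intersection of two matroid polytopes is integral, and an optimal vertex of a given face can be found in polynomial time. The $t$-independent sets form a matroid, whose polytope is $\{0\le y\le1: y(X)\le t\cdot\mathrm{rk}(X)\text{ for all }X\}$.

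### 2.2 Algorithm for the LB Matroid Median

Algorithm 1 is the surrogate-cost method of [6, 7, 9], arranged for later use. It takes a parameter $\alpha\in[0,1)$.

**Algorithm 1**

**Step 1 Solve an instance without lower bounds.** Put $\mu=3/(1-\alpha)$ and
$$\Phi(S)=\sum_{i\in S}(f_i+\mu a_i)+\sum_j\min\{p_j,c(j,S)\}.$$
Use Fact 1 to find an independent set $V$ that minimizes $\Phi$ within a factor of 24.

**Step 2 Close facilities.** Attach every client to a nearest member of $V$. For $v\in V$, let $\ell_v=c(v,V\setminus\{v\})$, and let $Q_v$ be the set of clients $j$ attached to $v$ with $c_{vj}\le p_j$. The *cell* of $v$ is
$$C_v=Q_v\cup\{j:c_{vj}<\ell_v/3\},\qquad n_v=|C_v|.$$
While some $v$ has $n_v<\alpha L_v$, delete it from $V$ and recompute these quantities.

**Step 3 Connect clients.** Open $V$, connect $Q_v\cup(C_v\cap\mathcal D_v)$ to $v$, and penalize all other clients.

The cells are disjoint, because $c_{vj}<\ell_v/3$ makes $v$ the unique nearest member of $V$ to $j$.

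**Theorem 1.** *Algorithm 1 returns an $\alpha$-solution whose open set is independent and whose cost is at most $\frac{96}{1-\alpha}OPT$.*

**Lemma 1.** *After Step 2, $\Phi(V)\le24(1+\mu)OPT$, and every $v\in V$ satisfies:*

*(a) $n_v\ge\alpha L_v$;*

*(b) $|Q_v\cup(C_v\cap\mathcal D_v)|\ge\min\{n_v,L_v\}$;*

*(c) $(L_v-n_v)^+\ell_v\le3a_v$, provided that $|V|\ge2$.*

*Proof.* Part (a) is the stopping rule. For (b), the set $\{j:c_{vj}<\ell_v/3\}$ either contains $\mathcal D_v$ or is contained in it. The set in (b) contains $\mathcal D_v$ in the first case and equals $C_v$ in the second. Part (c) holds throughout Step 2, since at least $L_v-n_v$ members of $\mathcal D_v$ lie outside $C_v$, each at distance at least $\ell_v/3$ from $v$.

A facility $i$ of an optimal solution has connection cost at least $a_i$. So the bound on $\Phi(V)$ holds after Step 1. If $|V|=1$, then $n_v=n\ge L_v$ and nothing is deleted. Otherwise, deleting $v$ raises only the terms of the clients in $Q_v$, each by at most $\ell_v$. By (c) and $n_v<\alpha L_v$, we have $n_v\ell_v\le L_v\ell_v\le\mu a_v$. Hence $\Phi$ does not increase. ∎

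By (a) and (b), Step 3 produces an $\alpha$-solution. Its cost is at most $\Phi(V)$, since $\mu\ge1$. This proves Theorem 1.

### 2.3 Hardness of the LB Matroid Median

Call an instance *colourful* if it lies on the real line, all $f_i=0$, all $p_j=\infty$, and the matroid allows at most one facility from each colour class.

**Theorem 2.** *There is an absolute constant $\gamma>0$ for which the following tasks are NP-hard on colourful instances.*

*(a) For any fixed $\alpha\in[3/4,1)$, find an $\alpha$-solution with an independent open set and cost at most $\frac{\gamma}{1-\alpha}OPT$.*

*(b) For any fixed $\delta\in(0,1)$, find a 1-solution with an independent open set and cost at most $n^{1-\delta}OPT$.*

Take an instance from Fact 2, with $X,Y,Z$ disjoint, and integers $N\ge d\ge1$. We may assume that every $x\in X$ lies in $\deg(x)\ge1$ triples.

For each triple $\tau=(x,y,z)$, create a *left* and a *right* point at distance 1, with $N$ clients at each. Place different pairs at least $mN$ apart. The pair of $\tau$ has the following facilities.

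| Point | Facility | Lower bound | Colour |
|---|---|---|---|
| left | one heavy | $N+d$ | $y$ |
| left | $\deg(x)-1$ plain | $N$ | $(x,1),\dots,(x,\deg(x)-1)$ |
| right | one light | $N-d$ | $z$ |
| right | one plain | $N$ | a private colour |

The $\deg(x)-1$ plain colours play the role of the dummy jobs in the scheduling reduction of [12].

**Lemma 2.** *If $T$ contains $m$ disjoint triples, then $OPT\le md$. If $T$ contains at most $(1-\gamma_0)m$ disjoint triples and $\alpha(2N+d)>2N$, then every $\alpha$-solution with an independent open set costs at least $\gamma_0mN$.*

*Proof.* For each triple of a perfect matching, open the heavy and the light facility, and send $d$ clients from right to left. For every other triple, open one plain facility at each point. Exactly $\deg(x)-1$ of these other triples contain $x$, so their colours can be chosen distinct. The cost is $md$.

For the second claim, we may assume that every client is served within its own pair, since otherwise the cost is at least $mN$. For each $x$, some triple $\tau_x$ containing $x$ has no open plain facility on the left, because there are only $\deg(x)-1$ colours for them.

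Suppose that both points of $\tau_x$ have an open facility. The left one is then heavy. The plain facility on the right cannot be open as well, since $\alpha(N+d)+\alpha N>2N$. So the light facility is open, and $\tau_x$ uses both of its colours $y$ and $z$.

The triples $\tau_x$ with an open facility at both points are therefore disjoint. Hence at least $\gamma_0m$ of the triples $\tau_x$ have a point without an open facility, and each of these costs at least $N$. ∎

*Proof of Theorem 2.* For (a), fix integers $N,d$ with
$$\frac{\alpha}{3(1-\alpha)}\le\frac Nd<\frac{\alpha}{2(1-\alpha)}.$$
Then $N\ge d$ and $\alpha(2N+d)>2N$. The gap in Lemma 2 is $\gamma_0N/d\ge\gamma_0/(4(1-\alpha))$, so $\gamma=\gamma_0/5$ suffices.

For (b), take $\alpha=1$, $d=1$ and $N=\lceil(3|T|/\gamma_0)^{1/\delta}\rceil$. Then $n=2N|T|$ is polynomial in $|T|$, and $n^{1-\delta}\le2|T|N^{1-\delta}<\gamma_0N$. ∎

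## 3 Meeting the Lower Bounds Exactly

Subsection 3.1 solves a capacitated problem under a matroid constraint. Subsection 3.2 reduces the LB matroid median to it, and Subsection 3.3 treats the prize-collecting lower-bounded $k$-median.

### 3.1 The Capacity Selection Problem

In the capacity selection problem (CS), a set $W$ of *sites* and a set $J$ of unit *demands* lie in a metric space. Each site $v$ has its own set $O_v$ of *options*, which are located at $v$. Option $i$ has an integer capacity $u_i\ge0$ and a cost $\varphi_i\ge0$. A matroid is given on the set of all options.

A solution selects at least one option at every site and assigns each demand to a site. The number of demands assigned to a site may not exceed the *largest* capacity selected there. The cost is that of the selected options plus the assignment distances. Let $OPT_{cs}$, assumed finite, be the least cost of a solution whose selected set is independent. It is attained with exactly one option per site.

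For a guess $\Lambda>0$, let $P_\Lambda$ consist of the nonnegative vectors $(x,y)$ such that $y$ lies in the matroid polytope and
$$\sum_vx_{vj}=1\ \ (j\in J),\qquad y(O_v)=1\ \ (v\in W),\qquad c\cdot x+\varphi\cdot y\le\Lambda.$$

Algorithm 2 tries to round a point $(x,y)\in P_\Lambda$. It moves fractional demand in several stages. By the triangle inequality, the total movement cost bounds the cost of the resulting assignment. Step 1 follows [2].

**Algorithm 2**

**Step 1 Fix base capacities and a partial assignment.** For each site $v$, let $b_v$ be the largest number such that the options in $O_v$ of capacity at least $b_v$ have $y$-mass at least $1/52$. Call $i\in O_v$ *large* if $u_i>b_v$, and put $e_i=u_i-b_v$. The large options of a site have mass less than $1/52$.

Let $N_0=1+\lceil\sum_{v,j}c_{vj}/\Lambda\rceil$, and let $\bar x_{vj}$ be $72x_{vj}$ rounded up to a multiple of $1/N_0$. Compute a maximum flow $g$, in multiples of $1/N_0$, subject to
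$$0\le g\le\bar x,\qquad\sum_vg_{vj}\le1,\qquad\sum_jg_{vj}\le b_v.$$

Draw an arc $j\to v$ if $g_{vj}<\bar x_{vj}$, and an arc $v\to j$ if $g_{vj}>0$. Let $J_1$ and $W_1$ be the demands and sites reachable from the demands that $g$ does not fully assign. For $j\in J_1$, put $d_j=1-\sum_{v\in W_1}g_{vj}$.

Find $h_{ij},z_{jj'}\ge0$, for large options $i$ and $j,j'\in J_1$, such that
$$\sum_ih_{ij}+\sum_{j'}z_{jj'}=d_j,\tag{1}$$
$$h_{ij}\le d_jy_i,\qquad\sum_jh_{ij}\le e_iy_i,\tag{2}$$
$$\sum_jz_{jj'}\le\sum_{v\notin W_1}x_{vj'},\tag{3}$$
$$c\cdot h+c\cdot z\le c\cdot x+c\cdot g.\tag{4}$$
If this system is infeasible, report failure.

**Step 2 Move the remaining demand to good points.** Keep the assignments $g_{vj}$ with $v\in W_1$ or $j\notin J_1$. This leaves $d_j$ units at each $j\in J_1$.

A point $j\in J_1$ with $d_j>0$ is *good* if $\sum_{j'}z_{jj'}\le d_j/8$, and *bad* otherwise. In rounds, each bad point $j$ forwards everything it holds to the points $j'$, in proportion to $z_{jj'}$. Let $w_j$ be the limiting amount at a good point $j$. These limits are computed by solving a linear system.

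For good $j$, put $r_j=8\sum_ic_{ij}h_{ij}/d_j$. Let $\pi_j=(\pi_{ij})_i$ be the probability vector proportional to $h_{ij}$ on the options with $c_{ij}\le r_j$.

**Step 3 Form requests.**

*Step 3.1 Define levels.* Order the good points by non-increasing $r_j$, and denote this order by $\preceq$. When $\pi_{ij}>0$, let $k_{ij}$ be the least integer $k$, possibly negative, with
$$\sum_{j'\preceq j}w_{j'}\pi_{ij'}\le2^ky_i.$$
Let $\kappa_j$ be the least $k$ for which the options with $k_{ij}\le k$ have $\pi_j$-mass at least $2/3$. Put
$$B_j=\{i:k_{ij}\le\kappa_j\},\qquad H_j=\{i:k_{ij}\ge\kappa_j\}.$$
Then $\pi_j(B_j)\ge2/3$ and $\pi_j(H_j)\ge1/3$.

*Step 3.2 Cluster.* Scan the good points by non-decreasing $r_j$. If an earlier *centre* $s$ has $\kappa_s=\kappa_j$ and $H_s\cap H_j\ne\emptyset$, move $w_j$ to one such centre. Otherwise make $j$ a centre.

*Step 3.3 Pack.* Split each $w_j$ into *shares*, one for each $i\in B_j$, in proportion to $\pi_{ij}$. The share for $i$ has label $i$ and level $k_{ij}$.

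At each centre $s$ and for each $k$, pack the shares of level $k$ into as many batches of weight exactly $2^k/12$ as possible, splitting shares where needed. Each batch is a *request* $R$ with centre $s_R=s$ and level $k_R=k$. Let $\theta^R_i$ be the fraction of its weight that has label $i$.

The weight left over at $s$ is less than $\sum_{k\le\kappa_s}2^k/12=2\cdot2^{\kappa_s}/12$. Divide it equally between two *leftover requests* with centre $s$ and level $\kappa_s$. For both, let $\theta^R$ be $\pi_s$ conditioned on $H_s$.

Every request now holds at most $\omega_R:=2^{k_R}/12$ units.

**Step 4 Resolve conflicts between levels.** Process the levels in decreasing order. Each accepted request $R$ will get a probability vector $q^R$. At the start of a level, call an option $i$ with $y_i>0$ *saturated* if the requests accepted so far satisfy $\sum_Rq^R_i\ge52y_i$.

Accept a request $R$ of the current level if the unsaturated options have $\theta^R$-mass at least $1/2$, and let $q^R$ be $\theta^R$ conditioned on them. Otherwise reject $R$, and move its demand to the saturated options in proportion to $\theta^R_i$.

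After the last level, each option $i$ passes the demand it received to the centres of the accepted requests, in proportion to $q^R_i$.

**Step 5 Select options.** Give each site $v$ a *base slot*, which admits the options of $O_v$ with $u_i\ge b_v$. For each level $k$ in use, also give it a slot $(v,k)$, which admits the large options of $O_v$ with $2^k<3e_i$.

Choose a site $v(R)$ for each accepted request, so that requests of equal level get different sites. Fill every base slot and every slot $(v(R),k_R)$ with an admissible option. Make these choices by the matroid intersection in Lemma 7. Select the options used, and compute a minimum-cost assignment of $J$.

**Theorem 3.** *There is a polynomial-time algorithm for the CS that returns a solution whose selected set is 156-independent and whose cost is at most $2^{16}OPT_{cs}$.*

The next five lemmas treat the five steps. We first record three properties of Step 1.

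- The choice of $N_0$ gives $c\cdot g\le73\Lambda$.
- Since $g$ is maximum, every $v\in W_1$ receives exactly $b_v$. All of it comes from $J_1$.
- For $j\in J_1$ and $v\notin W_1$, we have $g_{vj}=\bar x_{vj}\ge72x_{vj}$.

**Lemma 3.** *Fix $b,g,J_1,W_1$, and let $(x^*,y^*)$ describe an integral solution with one option per site. Then (1)–(4) is feasible with $(x^*,y^*)$ in place of $(x,y)$.*

*Proof.* For $j\in J_1$ and $v\in W_1$, send $x^*_{vj}$ units from $j$ to $v$ and $g_{vj}$ units from $v$ to $j$. Flow is conserved at $j$ once we add a source of size $d_j$ and a sink of size $\sum_{v\notin W_1}x^*_{vj}$ there.

A site $v\in W_1$ sends out $b_v$ and receives at most $u_i$, where $i$ is its selected option. If it receives more than $b_v$, then $i$ is large, and we add a sink of size at most $e_i$. Otherwise we add a source.

Decompose the flow into paths and cycles, and keep the paths that start at the sources in $J_1$. Let $h_{ij}$ be the amount going from $j$ to the sink at the site of the selected option $i$. Let $z_{jj'}$ be the amount going from $j$ to the sink at $j'$. Then (1)–(3) hold. The triangle inequality along the paths gives (4). ∎

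From now on assume that Step 1 succeeds, and put $\Omega=\sum_{j\text{ good}}w_jr_j$.

**Lemma 4.** *Step 2 brings all remaining demand to good points, at cost at most $9\,c\cdot z$. Moreover,*
$$\pi_{ij}\le\tfrac43y_i,\qquad\sum_jw_j\pi_{ij}\le\tfrac32e_iy_i,\qquad\Omega\le9\,c\cdot h.$$

*Proof.* By (3) and the third property above,
$$\sum_jz_{jj'}\le\tfrac1{72}\sum_{v\notin W_1}g_{vj'}\le d_{j'}/72.$$
Suppose that every bad point $j$ holds at most $\beta d_j$ before a round. It then sends at most $8\beta z_{jj'}$ to $j'$. So $j'$ receives at most $\beta d_{j'}/9$, and the round costs at most $8\beta\,c\cdot z$. Summing over $\beta=1,\frac19,\frac1{81},\dots$ proves the first claim and gives $w_j\le\frac98d_j$.

A good point has $\sum_ih_{ij}\ge\frac78d_j$. By Markov's inequality, at most $d_j/8$ of this lies beyond distance $r_j$. Hence $\pi_{ij}\le\frac43h_{ij}/d_j$ and $w_j\pi_{ij}\le\frac32h_{ij}$. The three bounds follow from (2) and the definition of $r_j$. ∎

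For a request $R$, put $\Psi_R=\omega_R\sum_i\theta^R_i\,c(s_R,i)$.

**Lemma 5.** *The movement in Step 3 costs at most $2\Omega$, and:*

*(a) if $\theta^R_i>0$, then $i$ is large and $2^{k_R}<3e_i$;*

*(b) $\sum_{R:k_R=k}\theta^R_i\le26y_i$ for every option $i$ and level $k$;*

*(c) $\sum_R\Psi_R\le6\Omega$.*

*Proof.* A point $j$ is within $r_j+r_s\le2r_j$ of its centre $s$, which bounds the movement.

(a) The minimality of $k_{ij}$ and Lemma 4 give $2^{k_{ij}-1}y_i<\frac32e_iy_i$. If $\theta^R_i>0$, then $k_R\le k_{ij}$ for some $j$.

(b) The shares with label $i$ and level $k$ weigh at most
$$\tfrac32\sum_{j:k_{ij}=k}w_j\pi_{ij}\le\tfrac32\,2^ky_i.$$
So the batches contribute at most $18y_i$. At most one centre $s$ with $\kappa_s=k$ has $i\in H_s$. Each of its two leftover requests contributes at most $3\pi_{is}\le4y_i$.

(c) The label of a share of $j$ is within $3r_j$ of the centre of $j$. So the batches contribute at most $3\Omega$.

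For the leftover requests, fix $i$. Lay the amounts $w_j\pi_{ij}$ along a half-line in the order $\preceq$, and let $r(t)$ be the radius $r_j$ of the point occupying position $t$. If $s$ is a centre with $i\in H_s$, then the segment of $s$ ends beyond $2^{\kappa_s-1}y_i$. Since $r(t)$ is non-increasing,
$$2^{\kappa_s}y_ir_s\le4\int_{2^{\kappa_s-2}y_i}^{2^{\kappa_s-1}y_i}r(t)\,dt.$$
The centres with $i\in H_s$ have distinct levels, so these intervals do not overlap. Summing over $s$ and then over $i$ gives
$$\sum_s\sum_{i\in H_s}2^{\kappa_s}y_ir_s\le4\sum_{i,j}w_j\pi_{ij}r_j=4\Omega.$$
A leftover request at $s$ has $\theta^R_i\le4y_i$, and $c(s,i)\le r_s$ on its support. These requests therefore contribute at most $2\cdot\frac4{12}\cdot4\Omega\le3\Omega$. ∎

By (b), each level has at most $26|W|$ requests, so their total number is polynomial.

**Lemma 6.** *After Step 4, each accepted request holds at most $2\omega_R$ units. The sum $\sum_Rq^R_i$ is at most $52y_i$ over any one level and at most $104y_i$ over all levels. The movement in Step 4 costs at most $2\sum_R\Psi_R$.*

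*Proof.* We have $q^R\le2\theta^R$, so Lemma 5(b) gives the bound for one level. An option is never used after it becomes saturated, which gives the bound over all levels.

Let $i$ become saturated as a result of level $k$. Only rejected requests of lower level send demand to $i$, and each sends at most $2\omega_R\theta^R_i$. So $i$ receives at most
$$\sum_{k'<k}2\cdot\frac{2^{k'}}{12}\cdot26y_i=52y_i\cdot\frac{2^k}{12}.$$
The accepted requests with $q^R_i>0$ have level at least $k$, and their values $q^R_i$ sum to at least $52y_i$. Hence $i$ passes at most $\omega_Rq^R_i$ to $R$. Summing over $i$, the request $R$ gains at most $\omega_R$.

Moving the demand of a rejected request $R$ to the options costs at most $2\Psi_R$. Moving demand from the options to an accepted request $R$ costs at most $\omega_R\sum_iq^R_ic(s_R,i)\le2\Psi_R$. ∎

**Lemma 7.** *The choices in Step 5 can be made in polynomial time so that the selected set $I$ is 156-independent and*
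$$\varphi(I)+\sum_{R\text{ accepted}}2\omega_R\,c(s_R,v(R))\le156\,\varphi\cdot y+4\sum_R\Psi_R.$$
*Sending the demand of each accepted request $R$ to $v(R)$ respects all capacities.*

*Proof.* We define a ground set together with a vector $\xi$ on it.

- For each accepted $R$ and site $v$, the element $(R,v)$ has value $q^R(O_v)$ and cost $2\omega_Rc(s_R,v)$.
- For each slot $\nu=(v,k)$, the element $\bot_\nu$ has value $1-\sum_{R:k_R=k}q^R(O_v)$ and cost 0. This value is nonnegative by Lemma 6, because the large options at $v$ have mass below $1/52$.
- For each slot $\nu$ and admissible option $i$, the element $(\nu,i)$ has cost $\varphi_i$. If $\nu=(v,k)$, its value is $\sum_{R:k_R=k}q^R_i$. In a base slot, the values are the $y_i$ scaled to sum to 1, so each is at most $52y_i$.

The first matroid is a partition matroid with blocks of capacity 1. For each $R$, one block contains the elements $(R,v)$. For each slot $\nu$, one block contains the elements $(\nu,i)$, together with $\bot_\nu$ if it exists.

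The second matroid is a direct sum. For each slot $(v,k)$, it has a block of capacity 1 containing $\bot_{(v,k)}$ and the elements $(R,v)$ with $k_R=k$. On the remaining elements, it treats $(\nu,i)$ as a parallel copy of $i$ and allows the 156-independent sets.

Using Lemma 5(a), we see that $\xi$ sums to 1 on every block. Also,
$$\sum_\nu\xi(\nu,i)\le52y_i+104y_i=156y_i.$$
By Fact 3, $\xi$ lies in both matroid polytopes, on the face where all block constraints are tight. We compute an integral point of this face whose cost is at most that of $\xi$. Since $q^R\le2\theta^R$, this gives the stated bound.

In the integral point, every request chooses one site, and requests of equal level choose different sites. If $R$ chooses $v$, then $\bot_{(v,k_R)}$ is absent, so that slot is filled. Every base slot is filled as well.

A site $v$ receives at most $b_v$ from $g$. If no request chooses $v$, its base slot provides enough capacity. Otherwise, let $k$ be the highest level of a request that chooses $v$, and let $i$ fill the slot $(v,k)$. The requests bring at most
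$$\sum_{k'\le k}2\cdot2^{k'}/12=2^k/3<e_i.$$
So the load of $v$ is at most $b_v+e_i=u_i$. ∎

*Proof of Theorem 3.* Suppose that Step 1 succeeds. By Lemmas 4–7, the selected options together with a fractional assignment cost at most
$$73\Lambda+9\,c\cdot z+2\Omega+36\Omega+156\Lambda\le229\Lambda+342(c\cdot h+c\cdot z).$$
By (4), $c\cdot h+c\cdot z\le74\Lambda$, so this is less than $2^{15}\Lambda$. Capacities are integers, so there is an integral assignment that costs no more.

Suppose that Step 1 fails. With $b,g,J_1,W_1$ fixed, the system (1)–(4) is linear in $(x,y,h,z)$. By Lemma 3 and Farkas' lemma, we can compute an inequality that is violated by $(x,y)$ and satisfied by an optimal solution. Its encoding length has a polynomial bound independent of $(x,y)$, since the entries of $g$ are multiples of $1/N_0$. The ellipsoid method [5] on $P_\Lambda$ therefore either reaches a point where Step 1 succeeds or certifies that $\Lambda<OPT_{cs}$, in polynomial time.

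Scale all costs to integers and try $\Lambda=2^{-15},2^{-14},\dots$ until the first success. If the first guess succeeds, the cost is below 1 and hence zero. Otherwise the successful guess satisfies $\Lambda<2OPT_{cs}$. ∎

Facility location with non-uniform hard capacities under a matroid constraint is a special case of the CS. Each site has its facility as one option, and an unconstrained option of zero cost and capacity as the other. So Theorem 3 applies to that problem too.

### 3.2 Algorithm with a Relaxed Matroid Constraint

**Algorithm 3**

**Step 1 Construct an instance of the CS.** Run Algorithm 1 with $\alpha=2/3$, so that $\mu=9$, and put $A=\Phi(V)\le240\,OPT$. If $|V|\le1$, return its output, which is a 1-solution by Lemma 1(b).

Otherwise relocate the clients of each $Q_v$ to $v$. From now on, client distances refer to the new positions, while $a_v$ keeps its value. A client in no cell is *loose*. The *home* of a client in $C_v$ is $v$, and a loose client is its own home. Let $\mathrm{in}(v,i)$ be the total distance from $i$ to its $\min\{n_v,L_i\}$ nearest clients in $C_v$.

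The sites are the members of $V$ and the loose clients. A loose client has one option, of capacity 1 and cost 0. Each $v\in V$ carries $L_v$ demands and has the options below. An option with *need* $\lambda$ has capacity $n_v+L_v-\lambda$.

| Option | Need | Cost |
|---|---|---|
| keep $v$ | $L_v$ | $0$ |
| close $v$ | $0$ | $\sum_{j\in Q_v}\min\{p_j,\ell_v\}$ |
| switch to $i$, where $c_{vi}<\ell_v/6$ and $L_i<L_v$ | $L_i$ | $f_i+\mathrm{in}(v,i)+\sum_{j\in Q_v}\min\{p_j,c_{vi}\}$ |

The switch options correspond to distinct facilities outside $V$. A set of options is independent if the facilities of its switch options are independent.

**Step 2 Solve the instance of the CS.** Apply Theorem 3. At each site, retain one selected option of largest capacity. For $v\in V$, let $\lambda_v$ be its need. Exchange demands until every site serves as many of its own demands as its capacity allows. By the triangle inequality, this does not raise the cost.

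Let $o_v$ be the number of foreign demands served by $v$, and let $T_v$ be their assignment cost. A site $v\in V$ now has exactly $(\lambda_v-n_v)^+$ demands served elsewhere, and $o_v\le(n_v-\lambda_v)^+$.

**Step 3 Fill the open facilities.** For each $v\in V$ that is not closed, open its facility, which is $v$ or the facility it switches to. Connect to this facility its $\min\{n_v,\lambda_v\}$ nearest clients in $C_v$.

For each demand of $v$ served by a site $w\ne v$, let $w$ *export* one unconnected client with home $w$ to the facility of $v$. Closed sites export their farthest clients first.

If $v$ is not closed, each remaining client of $Q_v$ joins its facility or is penalized, whichever is cheaper. A closed site *holds* its $n_v-o_v$ remaining clients. Penalize all other remaining clients.

**Step 4 Treat the closed sites.** Give each $v\in V$ a nearest other member of $V$ as its *parent*, breaking ties by a fixed order on unordered pairs. Each component of the resulting graph has one cycle, of length two. We use two operations on a closed site $v$.

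- *Reopen*, if $v$ holds at least $L_v$ clients. Open $v$, and connect the $L_v$ nearest held clients and all held clients located at $v$. Penalize the rest.
- *Pass*, if $v$ holds fewer than $L_v$ clients. Move to its parent all clients that were passed to $v$, and all held clients of $Q_v$ with $p_j>\ell_v$. Penalize the rest. The parent holds the moved clients if it is closed, and otherwise connects them to its facility.

Treat the closed sites outside the cycles first, children before parents. Then consider each cycle $\{v,v'\}$, with $L_v\le L_{v'}$. Reopen each closed member that holds enough clients. If at least one member is now open, a member that is still closed passes. Otherwise, let $m$ be the number of clients that the two hold together.

*Case 1: $m\ge L_v$.* Move just enough held clients from $v'$ to $v$ to reopen $v$. Then let $v'$ pass.

*Case 2: $m<L_v$.* Among the exports from $v$ and $v'$, take one whose two sites are closest. Connect all $m$ clients to the facility that received it.

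**Theorem 4.** *Algorithm 3 runs in polynomial time and returns a 1-solution whose open set is 157-independent and whose cost is $O(1)\cdot OPT$.*

We need one geometric observation. Let $v\in V$, let $c_{vi}\le\ell_v/6$, and let client $j$ have home $w\ne v$. Then
$$\ell_v/6\le c_{vw}/2\le c_{ij}\le3c_{vw}/2.\tag{5}$$
Indeed, if $w\in V$, then $c_{vw}\ge\max\{\ell_v,\ell_w\}$ and $|c_{ij}-c_{vw}|\le\ell_v/6+\ell_w/3$. If $j$ is loose, then $c_{vw}\ge\ell_v/3$ and $|c_{ij}-c_{vw}|\le\ell_v/6$.

**Lemma 8.** *$OPT_{cs}\le11(OPT+A)$.*

*Proof.* Take an optimal solution, with open set $S^*$. After the relocation it costs at most $OPT+A$.

Close $v$ if $c(v,S^*)\ge\ell_v/6$. Otherwise, let $i_v\in S^*$ be nearest to $v$. Switch to $i_v$ if $L_{i_v}<L_v$, and keep $v$ if not. The facilities $i_v$ are distinct, and the selected options are independent.

Each $j\in Q_v$ pays at least $\min\{p_j,c(v,S^*)\}$ in the given solution. So the sums over $Q_v$ in the option costs are at most 6 times what these clients pay.

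To bound $\mathrm{in}(v,i_v)$, take $\min\{n_v,L_{i_v}\}$ clients of $i_v$. Replace each one outside $C_v$ by an unused member of $C_v$. A replaced client is at distance at least $\ell_v/6$ from $i_v$ by (5), and its replacement is within $\ell_v/2$. So $\mathrm{in}(v,i_v)$ is at most 3 times the connection cost of $i_v$.

If $v$ is not closed, its need $\lambda_v$ is at most $L_{i_v}$. Choose $\lambda_v$ clients of $i_v$, and assign one demand of $v$ to the home of each. Assign all other demands to their own sites. No client is chosen twice, so the capacities are respected. By (5), this assignment costs at most twice the connection cost. Adding the opening costs and the three bounds proves the lemma. ∎

**Lemma 9.** *If Step 2 finds a solution of cost $K$, then Algorithm 3 returns a 1-solution of cost at most $A+9K$ in the original instance.*

*Proof.* A facility opened in Step 3 receives at least $\min\{n_v,\lambda_v\}+(\lambda_v-n_v)^+=\lambda_v$ clients, and $\lambda_v$ is its lower bound. A reopened facility also meets its lower bound.

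Write $K=K_o+K_a$ for the option and assignment costs. The following costs are all part of $A-9\sum_va_v$: the opening costs in $V$, the penalties of clients outside $\bigcup_vQ_v$, and the cost of undoing the relocation.

A kept or reopened site $v$ spends at most $\mathrm{in}(v,v)$ on connecting clients of its own cell. For a reopened site this holds because it exported its farthest clients first. By Lemma 1(b) and the relocation, $\mathrm{in}(v,v)\le a_v$.

A switch option pays for its facility, for the clients of its cell connected to that facility, and for the penalized clients of $Q_v$. By (5), all exports together cost at most $\frac32K_a$.

It remains to bound the other costs of Step 4. For a closed site, put $\delta_v=(L_v-n_v+o_v)^+$. Every foreign demand is at distance at least $\ell_v$ from $v$, so Lemma 1(c) gives
$$\delta_v\ell_v\le3a_v+T_v.\tag{6}$$

Passing one client from $v$ costs at most $\frac76\ell_v$, including a possible last move to the facility of the parent. So when $v$ passes, its held clients in $Q_v$ cost at most $\frac76$ times the cost of its close option. It also passes fewer than $\delta_v$ clients that it received earlier.

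In Case 1, at most $\delta_v$ clients are moved to fill $v$, each over a distance of at most $\frac43\ell_v$. No site both passes and is filled in this way. By (6), the cost charged to $\delta_v$ is thus at most $4a_v+\frac43T_v$.

In Case 2, neither site passes. Lemma 1(a) gives
$$o_v+o_{v'}\ge n_v+n_{v'}-m\ge\tfrac43L_v-m>m/3.$$
In particular, an export exists. Let the chosen export go to the site $w$, and let $\Delta$ be the distance between its two sites. Then
$$\max\{\ell_v,\ell_w\}\le\Delta\le\frac{T_v+T_{v'}}{o_v+o_{v'}},$$
where we use $\ell_v=\ell_{v'}$. Each of the $m$ clients travels at most $\frac43\ell_v+\Delta+\frac16\ell_w\le\frac52\Delta$. Together they cost at most $\frac{15}2(T_v+T_{v'})$.

In total, each $a_v$ is charged at most 5 times, $K_o$ at most $\frac76$ times, and $K_a$ at most $\frac32+\frac{15}2=9$ times. ∎

Every open facility belongs to the independent set $V$ or comes from a selected switch option. So the open set is 157-independent. Theorem 3 and Lemmas 8 and 9 now give Theorem 4.

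### 3.3 The Prize-Collecting Lower-Bounded $k$-Median Problem

This problem is the case in which the independent sets are those of size at most $k$. Here the extra facilities can be removed by a nesting step like the one in [3].

**Algorithm 4**

**Step 1 Meet the lower bounds.** Run Algorithm 3. Let $S_1$ be its open set, and let $V$ be the independent set from its Step 1. If $S_1=\emptyset$, return this solution.

**Step 2 Keep at most $k$ facilities.** For each $v\in V$, put a nearest member of $S_1$ into $S_2$. Open only $S_2$, and let its facilities keep their clients. Every other client joins its nearest member of $S_2$ or is penalized, whichever is cheaper.

**Theorem 5.** *For the metric prize-collecting lower-bounded $k$-median with general lower bounds, with or without opening costs, Algorithm 4 opens at most $k$ facilities, meets every lower bound, and has cost $O(1)\cdot OPT$.*

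*Proof.* We have $|S_2|\le|V|\le k$, and no facility in $S_2$ loses a client. By the triangle inequality, $c(j,S_2)\le2c(j,V)+c(j,S_1)$. Hence
$$\min\{p_j,c(j,S_2)\}\le2\min\{p_j,c(j,V)\}+\min\{p_j,c(j,S_1)\}.$$
So Step 2 raises the cost by at most $2A\le480\,OPT$. ∎

## 4 Performance of the Algorithms

The table collects our bounds. Each ratio is measured against the optimum that respects all constraints. The second row uses Theorem 1 with $\alpha=n/(n+1)$, for which every $\alpha$-solution is a 1-solution.

| Open set | Fraction of each lower bound met | Ratio achieved | NP-hard ratio |
|---|---|---|---|
| independent | fixed $\alpha\in[3/4,1)$ | $96/(1-\alpha)$ | $\gamma/(1-\alpha)$ |
| independent | 1 | $96(n+1)$ | $n^{1-\delta}$ |
| 157-independent | 1 | $O(1)$ | |
| at most $k$ facilities | 1 | $O(1)$ | |

Thus the growth of order $1/(1-\alpha)$ seen in [7] can be removed under a cardinality constraint, even with penalties. Under an exact matroid constraint, it is optimal up to a constant factor unless P = NP.

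We have not optimized the constants. The ratio that our proofs give in the last two rows is of order $10^9$, so these two results are qualitative. The least $t$ for which $t$-independent sets permit a constant ratio with exact lower bounds lies between 2 and 157, assuming P ≠ NP, and we do not determine it. Our results also do not decide whether the lower-bounded knapsack median of [7] has a true constant-factor approximation.
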